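\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\op}[1]{\text{\normalfont\scshape #1}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\cd}{c_{\mathrm{det}}}
\newcommand{\crand}{c_{\mathrm{rand}}}
\begin{document}
\title{On the Optimal Competitive Ratio of a Switch\\ with Class Segregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the class segregation model of Al-Bawani and Souza, each queue of a switch has a capacity and a packet value, one packet can be sent per time step, and the total value sent is to be maximized. We ask for the best competitive ratio that can be achieved on a given switch.

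For two queues with values $1$ and $\alpha\ge1$, the first being $\beta\ge1$ times as large as the second, we determine the optimal randomized ratio exactly. It is $1+1/(\alpha+\beta+\eta(\alpha))$ for an explicit function $\eta$, and deterministic algorithms approach it as both capacities grow. We also find the exact randomized ratio when $\alpha>1$ and $\beta$ is below an explicit threshold. For two queues of equal capacity $B$ and $\alpha>1$, we show that \op{greedy} is an optimal deterministic algorithm if and only if $B=1$ or $B\le\alpha+1-2/\alpha$. For any number of queues with arbitrary values and capacities, we give an explicit number $\Psi\in[0,1]$ such that the optimal ratio, deterministic or randomized, is both $1+\Theta(\Psi)$ and $1+\Psi+O(\Psi^2)$, with absolute constants. The upper bound is attained by a fixed priority order, which need not be the order of the values.
\end{abstract}

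\section{Introduction}
A switch that offers Quality of Service usually keeps a separate queue for each class of traffic, and a scheduler decides which queue may use the outgoing link. The simplest scheduler gives strict priority to the most valuable class. But a queue that waits may overflow, so it can pay to send a cheap packet while a valuable one is present. How much can be gained in this way depends on the values and the capacities, and both are known once the switch is configured. It is therefore natural to ask for the best possible guarantee on a \emph{given} switch.

We measure guarantees by competitive analysis~\cite{BE}. An online algorithm \op{alg} is \emph{$c$-competitive} if $\op{opt}(\sigma)\le c\cdot\op{alg}(\sigma)$ for every input $\sigma$, where the two sides refer to the benefits of an optimal offline algorithm and of \op{alg}. For a randomized algorithm we take the expected benefit, and the adversary is oblivious.

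\paragraph{Model and Notation.} We use the model of Al-Bawani and Souza~\cite{AS13}. A \emph{switch} has $n$ queues. Queue $i$ has an integer capacity $B_i\ge1$, and all its packets have value $v_i>0$. Different queues may have the same value. An input is a finite sequence of \emph{arrive} and \emph{send} events. An arrive event brings one packet to a specified queue, where it may be accepted if there is room. At a send event, at most one stored packet leaves the switch. Every input ends with enough send events to empty the queues, so the \emph{benefit} is the total value of the accepted packets. We write $\cd$ and $\crand$ for the infimum of the competitive ratios of deterministic and randomized algorithms on the switch, and $x^+$ for $\max\{x,0\}$.

When $n=2$, we speak of the \emph{low} queue, with value $1$ and capacity $B_L$, and the \emph{high} queue, with value $\alpha\ge1$ and capacity $B_H$. We put $\beta=B_L/B_H$ and, if $\alpha>1$, $\ab=\alpha/(\alpha-1)$.

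\paragraph{Related Work.} Al-Bawani and Souza~\cite{AS13} studied \op{greedy}, which accepts whatever fits and always sends a most valuable packet. It is $2$-competitive on every switch. For values $v_1<\dots<v_n$ and equal capacities they proved the bound $1+\max_i v_i/v_{i+1}$, and for two such queues the bound $(\alpha+2)/(\alpha+1)$. Their lower bound matches the latter, but it concerns deterministic algorithms and queues of capacity one. Itoh and Yoshimoto~\cite{IY} extended the former bound to unequal capacities. For equal capacities, Kawahara, Kobayashi and Maeda~\cite{KKM} showed that the ratio of \op{greedy} is exactly $2-\min_k v_k/(v_1+\dots+v_k)$. They also proved that
\begin{equation}\label{eq:kkm}
\cd\ \ge\ 1+\frac{\alpha^3+\alpha^2+\alpha}{\alpha^4+4\alpha^3+3\alpha^2+4\alpha+1},
\end{equation}
where $\alpha=v_n/v_1$. To our knowledge, the gap between these bounds has remained open even for two queues.

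More is known when all values and all capacities are equal. The optimal randomized ratio tends to $e/(e-1)$ for many sufficiently large queues~\cite{AR05,AL,Bie}, and Bienkowski~\cite{Bie} lists the case of few queues as open. For two queues, Bienkowski and M\k{a}dry~\cite{BM} gave a randomized $16/13$-competitive algorithm, matching a lower bound of Albers and Schmidt~\cite{AlS}. Deterministic algorithms for this case are treated in~\cite{KMO}. Other buffering models are surveyed in~\cite{Gol}.

\paragraph{Our Contribution.} We first describe the two-valued case. Let $\phi=(1+\sqrt5)/2$ and
\[
\eta=\eta(\alpha)=
\begin{cases}
\displaystyle 2+\frac{1+\alpha-\alpha^2}{\alpha^3+\alpha^2+\alpha} & \text{if } 1\le\alpha\le\phi,\\[3mm]
\displaystyle \ab-\max_{k=1,2,\dots}\frac{k-\alpha+1/\alpha}{\alpha^k-1} & \text{if } \alpha>\phi.
\end{cases}
\]
Theorems~\ref{thm:two} and~\ref{thm:twolower} show that, for two queues,
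\[
\crand=
\begin{cases}
\displaystyle 1+\frac1{\alpha+\beta+\eta} & \text{if } \beta\ge1,\\[3mm]
\displaystyle 1+\frac1{\alpha+\beta+\ab} & \text{if } \alpha>1 \text{ and } \beta(\alpha+\beta+\ab)\le\alpha,
\end{cases}
\]
and that $\crand\le\cd\le(1+1/\min\{B_L,B_H\})\,\crand$ in both cases. For the remaining values of $\beta<1$ we do not determine the exact ratio.

For two queues of equal capacity, this closes the gap above for randomized algorithms, and for deterministic ones in the limit of large queues. In that sense the bound~\eqref{eq:kkm} is tight exactly when $\alpha\le\phi$. At $\alpha=1$ we recover $16/13$. At $\alpha=2$ the ratio is $81/67\approx1.209$, whereas \op{greedy} has ratio $4/3$. For $\alpha>1$ and equal capacities $B$, we also show that \op{greedy} is optimal among deterministic algorithms if and only if $B=1$ or $B\le\alpha+1-2/\alpha$ (Theorems~\ref{thm:beat} and~\ref{thm:greedylower}).

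Now consider an arbitrary switch. For a linear order $\prec$ of its queues, let $\psi(\prec)$ be the least $\psi\ge0$ such that
\begin{align}
v_j&\le(1+\psi)v_i &&\text{whenever } i\prec j,\label{eq:inv}\\
\sum_{l=1}^{k-1}B_{i_l}v_{i_{l+1}}&\le\psi\sum_{l=1}^{k}B_{i_l}v_{i_l} &&\text{for every chain } i_1\prec\dots\prec i_k.\label{eq:chain}
\end{align}
Let $\Psi$ be the minimum of $\psi(\prec)$ over all orders. Sorting by decreasing value shows that $\Psi\le1$. Theorems~\ref{thm:gen} and~\ref{thm:genlower} state that
\[
1+\frac{\Psi}{1+9\Psi}\ \le\ \crand\ \le\ \cd\ \le\ 1+\Psi+44\Psi^2 .
\]
This determines the unavoidable loss of every switch within an absolute constant factor, and within a factor that tends to one as $\Psi\to0$. The upper bound uses a fixed priority order. The order chosen by \op{greedy} can be far worse: for two queues with $\alpha\downarrow1$ and $\beta\to0$ its ratio tends to $2$~\cite{IY}, while $\Psi\to0$.

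Several ingredients come from earlier work. Tracking the possible states of \op{opt}, and rounding a fractional algorithm for two queues without loss, are ideas of~\cite{BM}. Adversaries that wait and then refill a queue appear in~\cite{AlS,KKM,Bie}. The sums in~\eqref{eq:chain} describe the bad inputs for \op{greedy} in~\cite{IY,KKM}, and counting the packets above each value threshold follows~\cite{AS13}. Our main new device splits an instance with two queues, online, into copies of a small game played on one high and one low packet.

\section{Online Algorithms}
It is convenient to allow packets to be divided. A \emph{fractional} algorithm is a deterministic online algorithm that may accept any fraction of an arriving packet. At a send event it \emph{offers} the queues amounts that sum to one, and it sends from each queue at most the amount offered. It is still compared with the integral \op{opt}. A queue \emph{overflows} if it does not accept all of an arriving packet. An algorithm is \emph{diligent} if it accepts as much as fits and sends as much in total as possible. The \emph{solo copy} of a queue has the same capacity and arrivals, accepts whatever fits, and is served at every send event.

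\begin{observation}\label{obs:dil}
Every algorithm, integral or fractional, can be made diligent without decreasing its benefit. In a diligent algorithm, each queue holds at least as much as its solo copy.
\end{observation}
Indeed, if a queue accepts what fits and uses each offer $d$ as far as it can, its accepted and sent totals obey the monotone updates $a\leftarrow\min\{a+1,s+B\}$ and $s\leftarrow\min\{s+d,a\}$. Passing unused offers to other queues only raises these totals. The second claim holds because the load obeys $x\leftarrow\min\{x+1,B\}$ and $x\leftarrow(x-d)^+$ with $d\le1$.

\subsection{The General-Valued Case}
Given an order of the queues, let \op{prio} be the diligent algorithm that always serves the first non-empty queue.

\begin{theorem}\label{thm:gen}
Every switch has an order for which \op{prio} is $(1+\Psi+44\Psi^2)$-competitive.
\end{theorem}
If $\Psi>1/7$, the bound exceeds $2$ and the order of \op{greedy} will do~\cite[Theorem~2.1]{AS13}. The case $n=1$ is trivial. So we fix an order with $0<\psi=\Psi\le1/7$, number the queues accordingly, and put $\varepsilon=2\psi$. Applying~\eqref{eq:chain} to a chain of two queues gives
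\begin{equation}\label{eq:sep}
v_j\le\varepsilon v_i\quad\text{or}\quad B_i\le\varepsilon B_j\qquad\text{for all } i<j.
\end{equation}

Each accepted packet will be charged about $\psi$ times its value. One part of the charge pays for delaying later queues, and the other for overflow at the packet's own queue. To define the parts, let $\mu_j$ be the maximum of $\sum_{l<k}B_{i_l}(v_{i_{l+1}}-\psi v_{i_l})$ over all chains with $i_k=j$, including the chain that consists of $j$ alone. By~\eqref{eq:chain}, $0\le\mu_j\le\psi B_jv_j$. Put
\[
\lambda_i=\psi v_i-\mu_i/B_i\ge0\qquad\text{and}\qquad\lambda_i'=\lambda_i+8\varepsilon^2v_i<v_i .
\]
Appending $j$ to the best chain that ends at $i$ shows that
\begin{equation}\label{eq:dual}
B_i(v_j-\lambda_i)\le\mu_j\qquad\text{for all } i<j.
\end{equation}
The next lemma says that little is lost when we sum over $i$.

\begin{lemma}\label{lem:budget}
For every $j$, $\ \sum_{i<j}B_i(v_j-\lambda_i')^+\le\mu_j+3\varepsilon^2B_jv_j$.
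\end{lemma}
\begin{proof}
An index $i$ with a positive term has $v_j/2\le v_i<v_j/(8\varepsilon^2)$, where the first inequality follows from~\eqref{eq:inv}. Let $P_1$ contain those of these indices with $v_i<v_j/(2\varepsilon)$, and let $P_2$ contain the others. Write $T_1$ and $T_2$ for the corresponding parts of the sum.

The first alternative in~\eqref{eq:sep} fails for any two members of $P_1\cup\{j\}$, and for any two members of $P_2$. So within each of these sets the capacities grow by a factor of at least $1/\varepsilon$ from one member to the next. Let $b$ and $a$ be the last members of $P_1$ and $P_2$, if they exist. The other members have total capacity at most $2\varepsilon B_b$ and $2\varepsilon B_a$, respectively. With $w=(1-2\varepsilon)v_j$, we get
\begin{align*}
T_1&\le B_b(v_j-\lambda_b)+2\varepsilon B_bv_j\le\mu_j+2\varepsilon^2B_jv_j,\\
T_2&\le B_a(v_j-\lambda_a-8\varepsilon^2v_a)+2\varepsilon B_av_j\le B_a(w-\lambda_a).
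\end{align*}
If one of the sets is empty, we are done by~\eqref{eq:dual}.

If $b<a$, then $B_b\le\varepsilon B_a$ by~\eqref{eq:sep}, because $v_a>v_b$. Hence $T_1\le2\varepsilon B_av_j$, and $T_1+T_2\le B_a(v_j-\lambda_a)\le\mu_j$.

If $a<b$, then $B_a(v_b-\lambda_a)\le\mu_b\le\psi B_bv_b$. We multiply this by $w/v_b$, which lies in $(0,1]$ by~\eqref{eq:inv}, and obtain $T_2\le\psi B_bw\le\varepsilon^2B_jv_j$. Adding the bound on $T_1$ completes the proof.
\end{proof}

Fix an input. A \emph{$j$-period} starts with an arrival at one of the queues $1,\dots,j$ of \op{prio} while all of them are empty, and it ends as soon as they are all empty again. Suppose that queue $j$ overflows in a $j$-period. Consider the first moment after its last overflow in the period at which the queues $1,\dots,j-1$ are empty. The events from the start of the period up to this moment form a \emph{block} of \emph{index} $j$ and \emph{value} $v_j$. Queue $j$ is full at the end of the block, as it has not been served since the overflow.

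\begin{observation}\label{obs:lam}
If two distinct blocks share an event, their indices differ, and the block of smaller index is properly contained in the other.
\end{observation}
To see this, let $i<j$. The queues $1,\dots,i$ are empty at both ends of a block of index $j$, so it contains every $i$-period that it meets. It cannot equal a block of index $i$, which ends with queue $i$ full.

For $\tau>0$, let $\mathcal I_\tau$ be the set of maximal blocks among those of value at least $\tau$. These blocks are disjoint. Let $A_i(I)$ be the number of packets that \op{prio} accepts at queue $i$ during block $I$, and let $j(I)$ be the index of $I$. Define
\[
E_i(I,\tau)=\begin{cases}\min\{B_i,A_i(I)\}&\text{if }\tau\le v_i,\\ A_i(I)&\text{if }\tau>v_i.\end{cases}
\]

\begin{lemma}\label{lem:count}
$\displaystyle \op{opt}-\op{prio}\le\int_0^\infty\sum_{I\in\mathcal I_\tau}\ \sum_{i<j(I)}E_i(I,\tau)\,d\tau$.
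\end{lemma}
\begin{proof}
The benefit of an algorithm is the integral over $\tau$ of the number of accepted packets of value at least $\tau$. So we fix $\tau$ and consider only these packets. Each one that \op{prio} rejects arrives during some $I\in\mathcal I_\tau$ at one of the queues $1,\dots,j(I)$. It suffices to compare the two algorithms on the packets that arrive during one such block $I$ at these queues.

Let $j=j(I)$, and let $I$ contain $t$ send events. In all of them \op{prio} serves one of the queues $1,\dots,j$, so $t+B_j=\sum_{i\le j}A_i(I)$. A packet that \op{opt} accepts during $I$ is either sent in $I$ or still stored at its end. At most $B_j$ such packets are stored in queue $j$. At most $\min\{B_i,A_i(I)\}$ are stored in a queue $i<j$, since \op{prio} accepts the first $B_i$ arrivals there. Thus \op{opt} accepts at most
\[
\sum_{i\le j}A_i(I)+\sum_{i<j,\ v_i\ge\tau}\min\{B_i,A_i(I)\}
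\]
of the packets in question, whereas \op{prio} accepts $\sum_{i\le j,\,v_i\ge\tau}A_i(I)$. The difference is $\sum_{i<j}E_i(I,\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Suppose that \op{prio} accepts a packet at queue $i$ during a block of index greater than $i$ and value greater than $v_i$, and let $M$ be the largest such block. We call the packet \emph{surplus} if it is not among the first $B_i$ packets accepted at queue $i$ during $M$. All other accepted packets are \emph{regular}. For $I\in\mathcal I_\tau$ and $i<j=j(I)$, we bound $E_i(I,\tau)$ as follows.
\begin{enumerate}[(1)]
\item If $\tau\le\lambda_i'$, then $E_i(I,\tau)$ is at most the number of regular packets of queue $i$ in $I$. Indeed, if one of the packets is surplus, its block $M$ has value above $\tau$. So $M\subseteq I$ by maximality, and $M$ contains $B_i$ regular packets of queue $i$.
\item If $\lambda_i'<\tau\le v_i$, then $E_i(I,\tau)\le B_i$.
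\item If $\tau>v_i$, then $I$ itself has index greater than $i$ and value greater than $v_i$. So $E_i(I,\tau)$ is at most $B_i$ plus the number of surplus packets of queue $i$ in $I$. This case needs $\tau\le v_j\le(1+\psi)v_i$.
\end{enumerate}
We charge the terms $B_i$ in (2) and (3) to the block $I$, and the other terms to the packets they count. After integrating over $\tau$, a regular packet of queue $i$ has been charged at most $\lambda_i'$, and a surplus packet at most $\psi v_i$. By Lemma~\ref{lem:budget}, a block of index $j$ has been charged at most $\mu_j+3\varepsilon^2B_jv_j$.

A charged block of index $j$ lies in no block of greater value. Hence all packets accepted at queue $j$ during this block are regular, and there are at least $B_j$ of them. We spread the charge of the block evenly over them. Blocks of the same index are disjoint, so a regular packet of queue $j$ pays at most
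\[
\lambda_j'+\mu_j/B_j+3\varepsilon^2v_j=(\psi+44\psi^2)v_j
\]
in total. The theorem now follows from Lemma~\ref{lem:count}.
\end{proof}

\subsection{The Two-Valued Case}
\begin{theorem}\label{thm:two}
Consider a switch with two queues, and let
\begin{enumerate}[(a)]
\item $c=1+1/(\alpha+\beta+\eta)$ if $\beta\ge1$,
\item $c=1+1/(\alpha+\beta+\ab)$ if $\alpha>1$ and $\beta(\alpha+\beta+\ab)\le\alpha$.
\end{enumerate}
In both cases, $\crand\le c$ and $\cd\le(1+1/\min\{B_L,B_H\})\,c$.
\end{theorem}
By the following lemma, it suffices to find $c$-competitive fractional algorithms. Its randomized part is the counterpart of the rounding in~\cite{BM}.

\begin{lemma}\label{lem:round}
For every fractional algorithm on two queues, there is a randomized algorithm with at least the same expected benefit, and a deterministic algorithm whose benefit is smaller by a factor of at most $1+1/\min\{B_L,B_H\}$.
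\end{lemma}
\begin{proof}
We may assume that the fractional algorithm is diligent. Choose $U$ uniformly from $[0,1)$. Mark the points $U+\mathbb Z$ for the low queue and $-U+\mathbb Z$ for the high queue. For each queue, let $D$ be the total amount offered to it so far. Give a send event to the low queue if its interval $(D_{\rm old},D_{\rm new}]$ contains a mark, and to the high queue otherwise. The two offers sum to one, so almost surely the latter happens exactly when the interval of the high queue contains a mark.

When a fractional queue has load $x$, the randomized queue holds one packet for each mark in $(D,D+x]$. This respects the capacity. A mark leaves the interval only at a send event given to this queue. An arriving packet is accepted when the interval gains a mark, and the probability of this is the accepted fraction. This proves the first claim.

For the second, distribute the send events using $U=0$, and accept whatever fits. In any time interval, the number of send events given to a queue differs from the sum of its offers by less than one. Take a maximal interval in which a queue of capacity $B$ is non-empty, and suppose that it contains an overflow. Let the queue get $s$ send events from the arrival that starts the interval to the last overflow in it. During this time it accepts $s+B$ packets, while the fractional queue accepts at most $s+1+B$. At all other times it accepts every packet.
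\end{proof}

\paragraph{A Game on Two Packets.} We record some properties of $\eta$. For $\alpha>1$, real $t$ and $k\ge1$, summing a geometric series gives
\begin{equation}\label{eq:sum}
\sum_{j=1}^k\bigl(\ab-(\ab-t)\alpha^j\bigr)\le\alpha+1\quad\Longleftrightarrow\quad t\le\ab-\frac{k-\alpha+1/\alpha}{\alpha^k-1}.
\end{equation}
For $\alpha>\phi$, the number $\eta$ is thus the largest $t$ that satisfies~\eqref{eq:sum} for all $k$. In this range $\eta<\ab$. Moreover, $\eta\ge1$ because $\alpha^k-1\ge k(\alpha-1)$, and the choice $k=2$ shows that $\eta\le2+(1+\alpha-\alpha^2)/(\alpha^2+\alpha)<2$. For $\alpha\le\phi$ we have $2\le\eta\le7/3$. We write $\kappa=1+1/\alpha$.

The next lemma describes a winning strategy in the following game. After a send event, an amount $R$ of a high and a low packet is left, and the algorithm has savings $z$. It decides that an amount $x$ is low and an amount $y$ is high. The adversary then replaces one of the two packets. What was left of that packet is lost, the savings change, and the game continues. The savings must never become negative.

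\begin{lemma}\label{lem:game}
There is a set $S$ of \emph{labels} $(R,z)$, all satisfying $R\ge0$, $z\ge0$ and $R-z\le1+\eta$, with the following properties. It contains the \emph{initial label} $(\alpha+2+\eta,\ \alpha+1)$. Each label $(R,z)\in S$ has a \emph{split} $R=x+y$ with $x,y\ge0$ such that
\[
(y,\ z+1-x)\in S\qquad\text{and}\qquad(x,\ z+\alpha(1-y))\in S .
\]
\end{lemma}
\begin{proof}
We always include the set $S_0$ of all $(R,z)$ with $0\le R\le2$ and $z\ge0$. Such a label is split evenly, and both successors lie in $S_0$.

Let $\alpha\le\phi$. We add the labels $(2+\kappa z,z)$ with $0\le z\le1$, for which $R-z\le3\le1+\eta$. The split $x=1+z$, $y=1+z/\alpha$ leads into $S_0$. We also add the initial label. Put $\zeta=(1+\alpha-\alpha^2)/(\alpha^2+\alpha+1)\in[0,1/3]$, so that $\eta=2+\zeta/\alpha$. The initial label is split into $x=\alpha+2-\zeta$ and $y=2+\kappa\zeta$. Its successors are $(2+\kappa\zeta,\zeta)$ and $(x,\zeta')$, where $\zeta'=1-(\alpha+1)\zeta\in[0,1]$. By the choice of $\zeta$, we have $x=2+\kappa\zeta'$, so both lie in $S$.

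Let $\alpha>\phi$. For $j\ge0$, put
\[
y_j=\bigl(\ab-(\ab-\eta)\alpha^j\bigr)^+\qquad\text{and}\qquad z_j=\alpha+1-(y_1+\dots+y_j).
\]
The sequence $y_j$ is non-increasing, $y_0=\eta\le2$, and $y_{j+1}\ge\alpha(y_j-1)$. By~\eqref{eq:sum}, every $z_j$ is non-negative. We add the labels $(z_j+1+y_j,\ z)$ for all $j\ge0$ and $z\ge z_j$. They satisfy $R-z\le1+\eta$ and include the initial label. We use the split $x=z_j+1$, $y=y_j$. The first successor lies in $S_0$. The second is one of the labels added for $j+1$, because $x=z_{j+1}+1+y_{j+1}$ and $z+\alpha(1-y_j)\ge z_j-y_{j+1}=z_{j+1}$.
\end{proof}

\paragraph{The Algorithm for $\beta\ge1$.} Fix one split for each label, and let $N=\alpha+\beta+1+\eta$. We regard a packet as an amount of $N$ \emph{units}. The fractional algorithm \op{pair} organizes the contents of its queues into whole packets, called \emph{singles}, and \emph{pairs}. A pair has a low part and a high part of at most $N$ units each, and a label $(R,z)\in S$ with split $(x,y)$. There are three kinds:
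\begin{itemize}
\item an \emph{H-pair} consists of a whole high packet and $R$ low units;
\item an \emph{L-pair} consists of a whole low packet and $R$ high units;
\item an \emph{open pair} consists of $x$ low units and $y$ high units.
\end{itemize}
An H-pair or an open pair may be \emph{fresh}, in which case it has $\beta-1$ further low units. In particular, a fresh H-pair with the initial label consists of two whole packets. Let $s_H$ and $s_L$ be the numbers of high and low singles, and let $p$ be the number of pairs. At each event, \op{pair} uses the first rule that applies.

When a high packet arrives:
\begin{enumerate}[(H1)]
\item If $s_H+p<B_H$, store it as a single.
\item Fill the high part of an open pair up to $N$ units. The pair becomes an H-pair with label $(x,z+\alpha(1-y))$, and it is fresh if it was fresh before.
\item Fill the high part of an L-pair. It becomes a fresh H-pair with the initial label.
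\item Reject the packet.
\end{enumerate}
When a low packet arrives:
\begin{enumerate}[(L1)]
\item If $s_L+p<B_L$, store it as a single.
\item Fill the low part of an open pair. It becomes an L-pair with label $(y,z+1-x)$, and it is no longer fresh.
\item Reject the packet.
\end{enumerate}
Whenever there is a single of each kind, the two are at once \emph{joined} into a fresh H-pair with the initial label. At a send event:
\begin{enumerate}[(S1)]
\item Turn an H-pair into an open pair, keeping its label and freshness.
\item Turn an L-pair into an open pair, keeping its label.
\item Send a single.
\item Send all of an open pair.
\end{enumerate}
Rules (S1) and (S2) remove exactly $N$ units and enlarge neither part. Hence an open pair has at most $N$ units, and (S4) is feasible too. The capacities are respected because $s_H+p\le B_H$ and $s_L+p\le B_L$.

We give an arriving packet a \emph{weight}. It is $\alpha$ under (H1) and (H2), $\alpha-1$ under (H3), $1$ under (L1) and (L2), and $0$ otherwise. Rule (H3) corresponds to the situation in which \op{opt} can take the high packet only by giving up a low one. Let $W$ be the total weight so far.

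\begin{lemma}\label{lem:opt}
$\op{opt}\le W$.
\end{lemma}
\begin{proof}
Let $p_H$ and $p_L$ be the numbers of H-pairs and L-pairs, and define
\[
h=s_H+p_H,\quad u=s_H+p_H+p_L,\quad w=s_L+p_H+p_L,\quad q=s_H+s_L+p+p_H+p_L .
\]
Joining changes none of these counters. Note that $q-w=s_H+p$ and $q-u=s_L+p$.

We claim that a send event decreases every positive counter by one. For (S1), (S3) and (S4) this is immediate, since singles of both kinds never coexist. For (S2) we need $s_H=0$. An L-pair is created only when $s_L+p=B_L$, and this sum does not decrease while an L-pair exists. So $s_H>0$ would imply $s_L=0$ and $p=B_L\ge B_H$, contradicting $s_H+p\le B_H$.

Let $e_H$ be the number of uses of (H1)--(H3) minus the number of high packets accepted by \op{opt}. Let $e$ be the number of uses of (H1), (H2), (L1) and (L2) minus the number of all packets accepted by \op{opt}. Then $W-\op{opt}=(\alpha-1)e_H+e$. Writing $b_H$ and $b_L$ for the loads of \op{opt}, we show by induction over the events that $e_H\ge0$, $e\ge0$, and
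\[
\text{(i) } e_H+b_H\ge h,\quad \text{(ii) } e+b_H\ge u,\quad \text{(iii) } e+b_L\ge w,\quad \text{(iv) } e+b_H+b_L\ge q .
\]
At a send event, each left side stays non-negative and drops by at most one. So the inequalities persist by the claim.

When a high packet arrives, the two sides of (i), (ii) and (iv) change by equal amounts, whether or not \op{opt} accepts it. Under (H1), $w$ is unchanged and $e$ does not drop, so (iii) persists. Under the other rules $q-w=B_H$, so (iii) follows from (iv). Next, $e$ can drop only under (H3) and (H4). There $u=B_H$, and (ii) gives $e\ge0$. Finally, $e_H$ can drop only under (H4). There $h=B_H$, and (i) gives $e_H\ge0$.

When a low packet arrives, $e_H$ and (i) are unaffected, and the two sides of (iii) and (iv) change by equal amounts. Under (L1), $u$ is unchanged and $e$ does not drop. Under the other rules $q-u=B_L$, so (ii) follows from (iv). Finally, $e$ can drop only under (L3). There $w=B_L$, and (iii) gives $e\ge0$.
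\end{proof}

\begin{lemma}\label{lem:pair}
$N\cdot\op{pair}\ge(N-1)W$.
\end{lemma}
\begin{proof}
Let \op{pair} denote the value accepted so far, and define the potential
\[
F=N\cdot\op{pair}-(N-1)W-\alpha s_H-\sum z,
\]
where the sum runs over the labels of all current pairs. It suffices to show that $F\ge0$.

Rules (H1), (H2), (H4) and (L3) leave $F$ unchanged. For instance, (H2) adds $\alpha(N-y)-(N-1)\alpha=\alpha(1-y)$ to the first two terms, and the same amount to $z$. Rule (L1) raises $F$ by one, and joining lowers it by one. Rule (L2) lowers $F$ by $\beta-1$ if the pair was fresh, and leaves it unchanged otherwise. Send events do not lower $F$.

Consider (H3). The L-pair has a label $(y,z+1-x)$, where $(x,y)$ is the split of its previous label $(R,z)$. The change of $F$ is
\begin{multline*}
\alpha(N-y)-(N-1)(\alpha-1)+(z+1-x)-(\alpha+1)\\
=\bigl(z+\alpha(1-y)-x\bigr)+N-\alpha-1\ \ge\ \beta-1 .
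\end{multline*}
The inequality holds because $(x,z+\alpha(1-y))\in S$, so that the bracket is at least $-1-\eta$.

Let $k$ be the number of pairs that are not fresh. We show by induction that
\[
F\ge s_L-(\beta-1)k\qquad\text{and}\qquad F\ge\min\{s_L,\ B_H-p\}\ge0 .
\]
By the changes just listed, all arrival rules and joining preserve the first inequality, and all of them except possibly (L2) preserve the second. After (L2) we have $s_L=B_L-p$ and $k\le B_H$. The first inequality then gives $F\ge B_L-p-(\beta-1)B_H=B_H-p$, so the second holds as well. Rules (S1)--(S3) increase neither right side. Under (S4) we have $s_L=0$, so both right sides are at most $0$.
\end{proof}

\paragraph{The Algorithm for Small $\beta$.} In case (b), put $\rho=1/(\alpha+\beta+\ab+1)$, $\gamma=1-\rho=1/c$ and $f=\rho\ab<1$. Using $\alpha+\ab=\alpha\ab$ and the hypothesis on $\beta$, we have
\begin{equation}\label{eq:par}
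(\alpha-1)f=\rho\alpha,\qquad\gamma-\rho\beta=\alpha f,\qquad\gamma\beta\le\rho\alpha .
\end{equation}
A \emph{phase} of a diligent algorithm starts with an arrival while both queues are empty, and it ends when both are empty again. On the packets of one phase, \op{opt} gains at most what it would gain if the phase were the whole input. So it is enough to analyze a single phase.

Let $k$ be the number of packets that the solo copy of the high queue has sent in the current phase, and let $h$ be its load. Let $s$ be the high amount that the diligent algorithm \op{share} has sent in the phase. At a send event, \op{share} first sends the least high amount that keeps $s\ge(1-f)k$. This is possible by Observation~\ref{obs:dil}. It then sends as much as it can from the low queue, and uses any remainder for the high queue.

\begin{lemma}\label{lem:share}
In case (b), $\op{share}\ge\gamma\cdot\op{opt}$.
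\end{lemma}
\begin{proof}
By Observation~\ref{obs:dil}, a packet rejected by a solo copy is rejected by every diligent algorithm, so we delete all such packets. We may assume that the phase contains an overflow. We may also stop right after the last one, since \op{share} accepts all later packets.

At this moment, let $t\ge k$ be the number of send events so far, and let $x$ and $h+g$ be the low and high loads of \op{share}. Put $d=\min\{B_H-h,k\}$. As $k+h$ high packets have arrived, \op{opt} accepts at most $t+B_L+h+d$ packets in all. Therefore
\[
\op{opt}\le t+(\alpha-1)k+\alpha h+B_L+d,\qquad\op{share}=t+(\alpha-1)s+\alpha(h+g)+x .
\]
By~\eqref{eq:par}, $t+(\alpha-1)s\ge t+(\alpha-1)k-\rho\alpha k\ge\gamma(t+(\alpha-1)k)$. Hence
\begin{equation}\label{eq:share}
\op{share}-\gamma\cdot\op{opt}\ge\rho\alpha h+\alpha g+x-\gamma(B_L+d).
\end{equation}
If the last overflow is at the high queue, then $g=B_H-h\ge d$, and the right side is at least $\rho\alpha B_H-\gamma B_L\ge0$.

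Otherwise $x=B_L\ge\beta d$, and by~\eqref{eq:par} the right side of~\eqref{eq:share} is at least $\alpha(g-fd)$. It remains to show that $g\ge fd$. Consider the last send event at which \op{share} sent less than one low packet. This event exists and leaves the low queue non-empty, for otherwise the low queue would have agreed with its solo copy ever since it was last empty, and could not overflow. So the high amount sent at this event was forced, and $s=(1-f)k$ held afterwards. Nothing high has been sent since, so $s$ and $k$ are unchanged.

If the high queue has not overflowed in the phase, then $g=k-s=fk\ge fd$. Otherwise, let primes denote the values right after its last overflow. Then $g'=B_H-h'$ and $s'\ge(1-f)k'$. Since $h\ge h'-(k-k')$, we get
\[
g=g'+(k-k')-(s-s')\ge B_H-h'+f(k-k')\ge f(B_H-h)\ge fd,
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
In case (a) we have $c=N/(N-1)$, so \op{pair} is $c$-competitive by Lemmas~\ref{lem:opt} and~\ref{lem:pair}. In case (b), \op{share} is $c$-competitive by Lemma~\ref{lem:share}. Lemma~\ref{lem:round} gives both claims.
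\end{proof}

For equal capacities, Theorem~\ref{thm:two} improves on \op{greedy} deterministically once the queues are large. The next theorem gives the exact capacity from which an improvement is possible.

\begin{theorem}\label{thm:beat}
Let $\alpha>1$ and $B_L=B_H=B$. If $B\ge2$ and $B>\alpha+1-2/\alpha$, then $\cd<(\alpha+2)/(\alpha+1)$.
\end{theorem}
\begin{proof}
Let \op{alg} act like \op{greedy}, with one exception. At the $B$-th send event of a phase it sends a low packet, provided that it has sent only high packets in the phase and now holds one high and $B$ low packets.

Consider one phase. Let \op{alg} accept $A_H$ high and $A_L$ low packets, and let \op{opt} accept $A_H+A_L+D$ packets. At the last overflow, if there is one, \op{alg} holds at least $B$ packets, while \op{opt} holds at most $2B$ and has sent no more than \op{alg}. Hence $D\le B$. The high queue is passed over at most once, so its solo copy accepts $A_H+\Lambda$ packets with $\Lambda\in\{0,1\}$. Thus the \emph{loss} $\op{opt}-\op{alg}$ is at most $(\alpha-1)\Lambda+D$. The loss is bounded, and only finitely many benefits lie below any bound. So it suffices to show that in every phase the loss is strictly less than $\op{alg}/(\alpha+1)$.

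Suppose that the exception is not used and that the loss is positive. Then $A_L\ge B$. For \op{greedy}, it is shown in~\cite[Lemmas 2.3 and 2.4]{AS13} that \op{opt} accepts $A_H$ high packets and that $D\le A_H$. So the strict inequality can fail only if $D=A_H=A_L=B$. In that case the low queue overflows although only $B$ low packets are accepted, so all low packets arrive before \op{alg} sends one. As \op{opt} accepts $2B$ of them and $A_H=B$, exactly $B$ send events precede the last low arrival. In each of these, \op{alg} sends a high packet and \op{opt} a low one. But then the exception would have applied at the $B$-th send event.

Suppose that the exception is used and $\Lambda=0$. The loss is at most $B$, and $\op{alg}\ge(\alpha+1)B$. If equality holds in the latter, nothing arrives after the exception, because both queues have room. Then \op{opt} accepts at most $B$ high and $2B-1$ low packets, and the loss is at most $B-1$.

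Finally, let $\Lambda=1$. The high queue overflows after the exception, so $A_H\ge2B-1$, and $A_L\ge B$. Our hypothesis says that $\alpha B>\alpha^2+\alpha-2$. If $(A_H,A_L)\ne(2B-1,B)$, it gives
\[
\op{alg}\ge\alpha(2B-1)+B+1>(\alpha+1)(\alpha-1+B),
\]
which suffices. Otherwise the overflow precedes the next send event, and nothing arrives after that event. Then \op{opt} accepts at most $3B$ packets, so $D\le1$ and the loss is at most $\alpha$. The hypothesis gives $\op{alg}=\alpha(2B-1)+B>(\alpha+1)\alpha$.
\end{proof}

\section{Lower Bounds}
The expected amounts that a randomized algorithm accepts and sends define a fractional algorithm with the same benefit. Lower bounds for diligent fractional algorithms therefore apply to $\crand$. Let \op{alg} be such an algorithm, and suppose that it is $(1+\theta)$-competitive with $\theta>0$. Since \op{alg} is deterministic, the input may depend on its behavior. We compare it with explicit offline algorithms \op{adv}, and we begin with two queues.

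\begin{theorem}\label{thm:twolower}
Suppose that a fractional or randomized algorithm for two queues is $(1+\theta)$-competitive.
\begin{enumerate}[(a)]
\item If $\beta\ge1$, then $1/\theta\le\alpha+\beta+\eta$.
\item If $\alpha>1$, then $1/\theta\le\alpha+\beta+\ab$.
\item If $\beta<1$, then $1/\theta\le\alpha+3+1/\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $M=1+1/\theta$ and $B=\min\{B_L,B_H\}$. A \emph{batch} consists of $B$ packets. In (a) and (c) we measure loads so that a batch is $M$ units, and we put $z=(M\cdot\op{alg}-(M-1)\op{adv})/B$. The input may stop at any time, so $z$ is never negative. We start with one batch for each queue, which makes $z=\alpha+1$.

(a) A \emph{round} consists of $B$ send events followed by a \emph{burst} at one queue. A high burst is one batch. A low burst is $b$ batches, where $b=\beta$ for the first low burst and $b=1$ afterwards. In each round \op{adv} serves the queue that will receive the burst, so it accepts everything.

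Just before the burst, let $y$ be the high load of \op{alg}. Let $x$ be its low load, reduced by $(\beta-1)M$ if a low burst has already occurred. Put $R=x+y$, so that $R=M$ in the first round. A high burst changes $z$ by $\alpha(1-y)$, and the next round has $R=x$. The first low burst changes $z$ by $\beta-x$, and the next round has $R=y$. A later low burst changes $z$ by at most $1-x$. As either burst may come, every round satisfies
\begin{equation}\label{eq:round}
x\le z+b,\qquad y\le1+z/\alpha,\qquad\text{and hence}\qquad R\le b+1+\kappa z .
\end{equation}

Let $\alpha\le\phi$. Let $x$ and $y$ refer to the first round, and put $x'=x-\beta+1$. We apply~\eqref{eq:round} to the second round, once after a high and once after a low burst, and get
\[
x'+(\alpha+1)y\le2+\kappa(2\alpha+1),\qquad\kappa x'+y\le2+\kappa(\alpha+2).
\]
Adding $\alpha^2$ times the second inequality to the first gives
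\[
(\alpha^2+\alpha+1)(x'+y)\le\alpha^3+5\alpha^2+4\alpha+5+1/\alpha=(\alpha^2+\alpha+1)(\alpha+2+\eta).
\]
Since $x'+y=M-\beta+1$, the claim follows.

Let $\alpha>\phi$. We play rounds $j=0,1,\dots$ with high bursts only. Let $R_j$, $y_j$ and $z_j$ be the values before the burst of round $j$, and put $t_j=R_j-z_j-\beta$. By~\eqref{eq:round}, $y_j\ge t_j$. Therefore
\[
t_{j+1}=t_j+(\alpha-1)y_j-\alpha\ge\alpha(t_j-1)\qquad\text{and}\qquad z_{j+1}\le z_j-\alpha(t_j-1).
\]
By induction, $\alpha(t_j-1)\ge\ab-(\ab-t_0)\alpha^{j+1}$. As $z_0=\alpha+1$ and $z_k\ge0$, the number $t_0$ satisfies~\eqref{eq:sum} for every $k$. Thus $1/\theta-\alpha-\beta=t_0\le\eta$.

(b) Fill both queues. Now a round consists of $B_H$ send events, each followed by the arrival of a low packet. Between two rounds, $B_H$ high packets arrive. So \op{alg} starts every round with full queues. If it sends a low amount $P_j\le B_H$ in round $j$, measured in packets, then it accepts a low amount $P_j$ during the round and a high amount $B_H-P_j$ after it. Put
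\[
Z_j=\sum_{i=1}^{j}\bigl(\theta\alpha B_H-(1+\theta)(\alpha-1)P_i\bigr).
\]
Suppose that the arrivals stop at the end of round $j$. Then \op{adv} serves the high queue in the earlier rounds and the low queue in round $j$. The inequality $(1+\theta)\op{alg}\ge\op{adv}$ reads
\begin{equation}\label{eq:stop}
\theta(\alpha+\beta)B_H+Z_{j-1}+(1+\theta)P_j\ge B_H .
\end{equation}
Substituting this bound on $P_j$ into the definition of $Z_j$ yields
\[
Z_j\le\alpha Z_{j-1}-(\alpha-1)B_H\bigl(1-\theta(\alpha+\beta+\ab)\bigr).
\]
If $\theta(\alpha+\beta+\ab)<1$, then $Z_j\to-\infty$ because $Z_0=0$. This contradicts~\eqref{eq:stop}.

(c) After the two initial batches and $B$ send events, the low and high loads of \op{alg} satisfy $x+y=M$. Now either $B_L$ low packets or $B_H$ high packets arrive, and \op{adv} accepts them all. The first choice shows that $x\le\alpha+2$, and the second that $y\le1/\beta+\kappa\le1/\beta+2$. Hence $M\le\alpha+4+1/\beta$.
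\end{proof}

For a general switch, the bounds for two queues will force an order on the queues. The adversary then moves along a chain in this order.

\begin{theorem}\label{thm:genlower}
Every switch has $\crand\ge1+\Psi/(1+9\Psi)$.
\end{theorem}
Since $\Psi\le1$, there is nothing to prove if $\theta>1/10$. So let $\theta\le1/10$, and put $\theta'=\theta/(1-4\theta)\le1/6$. For distinct queues, write $i\prec j$ if
\[
v_j\le3\theta v_i,\qquad\text{or}\qquad B_i\le3\theta B_j\ \text{ and }\ v_j\le(1+\theta')v_i .
\]

\begin{lemma}\label{lem:order}
The relation $\prec$ is a linear order.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:twolower} applies to any two queues, as the input may avoid all others. Call them $H$ and $L$. If their values are equal, choose the names so that $\beta\ge1$. If $\alpha$ or $\beta$ is at least $1/(3\theta)$, then $H\prec L$.

Otherwise $\alpha+\beta+\eta<2/(3\theta)+7/3<1/\theta$. By part (a), $\beta<1$, and hence $\alpha>1$. Part (b) gives $\ab>2/(3\theta)-1>2$, that is, $\alpha<2$. Using (b) again, $1/(\alpha-1)=\ab-1\ge1/\theta-4$, so $\alpha\le1+\theta'$. Part (c) gives $1/\beta\ge1/\theta-5\ge1/(3\theta)$. Thus $L\prec H$.

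It remains to exclude cycles of length two or three. If every step of such a cycle satisfies the second condition in the definition, the capacity increases strictly all the way around. Otherwise, going around multiplies the value by at most $3\theta(1+\theta')^2<1$. Both are impossible.
\end{proof}

Call a sequence of events, together with a schedule of \op{adv}, \emph{$i$-loaded} if nothing has arrived at the queues after $i$ and queue $i$ of \op{alg} is full. Its \emph{balance} is $(1+\theta)\op{alg}-\op{adv}$, which is non-negative. The arrival of $B_i$ packets at queue $i$ is by itself $i$-loaded, with balance $\theta B_iv_i$.

\begin{lemma}\label{lem:stage}
Let $i\prec j$. Every $i$-loaded sequence with balance $m\le\theta B_iv_i$ extends to a $j$-loaded sequence with balance at most $m+\theta B_jv_j-(1-4\theta)B_iv_j$.
\end{lemma}
\begin{proof}
Let $\min\{B_i,B_j\}$ packets arrive at queue $j$, followed by $B_i$ send events. If $B_j<B_i$, one more packet arrives at queue $j$ after each of these events. Let $y$ be the amount that \op{alg} has left in queue $i$. Then it has sent at most $y$ from queue $j$.

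One continuation is that $B_i$ packets arrive at queue $i$. In this case \op{adv} has served queue $i$ and accepts them all, whereas \op{alg} accepts $B_i-y$. The balance is then at most
\[
m+\theta B_iv_j+\theta B_iv_i-(1+\theta)\,y\,\Delta,
\]
where $\Delta=v_i$ if $B_i\le B_j$, and $\Delta=v_i-v_j$ otherwise. By the definition of $\prec$, we have $v_j\le\frac76v_i$ in the first case and $v_j\le\frac3{10}v_i$ in the second. As the balance is non-negative, both cases give $(1+\theta)y\le4\theta B_i$.

We use another continuation, in which $B_j$ packets arrive at queue $j$. The resulting sequence is $j$-loaded. This time \op{adv} serves queue $j$ throughout and accepts $B_i+B_j$ packets there in total, whereas \op{alg} accepts at most $B_j+y$. The balance is at most $m+(1+\theta)(B_j+y)v_j-(B_i+B_j)v_j$, and the bound on $y$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlower}]
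The order $\prec$ satisfies~\eqref{eq:inv} with $\psi=\theta'$. Take a chain $i_1\prec\dots\prec i_k$. We fill queue $i_1$ and apply Lemma~\ref{lem:stage} along the chain. Whenever the resulting $i_l$-loaded sequence has balance above $\theta B_{i_l}v_{i_l}$, we replace it by the sequence that just fills queue $i_l$. This lowers the balance and restores the hypothesis of the lemma. The final balance is non-negative, so
\[
0\le\theta\sum_{l=1}^kB_{i_l}v_{i_l}-(1-4\theta)\sum_{l=1}^{k-1}B_{i_l}v_{i_{l+1}} .
\]
This is~\eqref{eq:chain} with $\psi=\theta'$. Hence $\Psi\le\theta/(1-4\theta)$, and so $\theta\ge\Psi/(1+4\Psi)\ge\Psi/(1+9\Psi)$.
\end{proof}

We close with the converse of Theorem~\ref{thm:beat}.

\begin{theorem}\label{thm:greedylower}
Let $\alpha>1$ and $B_L=B_H=B$. If $B=1$ or $B\le\alpha+1-2/\alpha$, then $\cd=(\alpha+2)/(\alpha+1)$, and \op{greedy} attains this ratio.
\end{theorem}
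\begin{proof}
The upper bound for \op{greedy} and the case $B=1$ are in~\cite{AS13}. The other hypothesis is equivalent to $\alpha-1\ge\alpha B/(\alpha+2)$.

Let \op{alg} be a diligent deterministic algorithm. Fill both queues and play rounds of $B$ send events. If \op{alg} sends $P\ge1$ low packets in a round, then $B$ high packets arrive, of which it rejects $P$, and a new round begins. If it sends no low packet, then $B$ low packets arrive and the arrivals stop. This must eventually happen, because the low queue is not refilled before.

Suppose that there are $k$ rounds of the first kind, in which \op{alg} sends $Q\ge k$ low packets in total. By serving the queue that is refilled next, \op{adv} accepts everything and gains $(\alpha+2)B+k\alpha B$. The packets rejected by \op{alg} have value
\[
\alpha Q+(B-Q)\ \ge\ B+(\alpha-1)k\ \ge\ \frac{\op{adv}}{\alpha+2}.
\]
Hence $\op{adv}/\op{alg}\ge(\alpha+2)/(\alpha+1)$.
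\end{proof}

\begin{thebibliography}{99}
\bibitem{AS13} K.~Al-Bawani and A.~Souza. Buffer overflow management with class segregation. \emph{Information Processing Letters}, 113(4):145--150, 2013. arXiv:1103.6049.
\bibitem{AlS} S.~Albers and M.~Schmidt. On the performance of greedy algorithms in packet buffering. In \emph{Proc.\ 36th STOC}, pages 35--44, 2004.
\bibitem{AL} Y.~Azar and A.~Litichevskey. Maximizing throughput in multi-queue switches. In \emph{Proc.\ 12th ESA}, pages 53--64, 2004.
\bibitem{AR05} Y.~Azar and Y.~Richter. Management of multi-queue switches in QoS networks. In \emph{Proc.\ 35th STOC}, pages 82--89, 2003.
\bibitem{Bie} M.~Bienkowski. An optimal lower bound for buffer management in multi-queue switches. In \emph{Proc.\ 22nd SODA}, pages 1295--1305, 2011. arXiv:1007.1535.
\bibitem{BM} M.~Bienkowski and A.~M\k{a}dry. Geometric aspects of online packet buffering: An optimal randomized algorithm for two buffers. In \emph{Proc.\ 8th LATIN}, pages 252--263, 2008.
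\bibitem{BE} A.~Borodin and R.~El-Yaniv. \emph{Online Computation and Competitive Analysis}. Cambridge University Press, 1998.
\bibitem{Gol} M.~H.~Goldwasser. A survey of buffer management policies for packet switches. \emph{SIGACT News}, 41(1):100--128, 2010.
\bibitem{IY} T.~Itoh and S.~Yoshimoto. Buffer management of multi-queue QoS switches with class segregation. arXiv:1304.3172, 2013.
\bibitem{KKM} J.~Kawahara, K.~M.~Kobayashi and T.~Maeda. Tight analysis of priority queuing for egress traffic. arXiv:1207.5959, 2012.
\bibitem{KMO} K.~Kobayashi, S.~Miyazaki and Y.~Okabe. A tight upper bound on online buffer management for multi-queue switches with bicodal buffers. \emph{IEICE Transactions on Information and Systems}, E91-D(12), 2008.
\end{thebibliography}
\end{document}
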